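# Nonlinear Stepsize Control Algorithms: A Sharp Second-Order Bound, and Whole-Run Bounds under Stepsize Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan (J Optim Theory Appl, 2016) showed that second-order nonlinear stepsize control algorithms meet a first-order tolerance $\varepsilon_F$ and a curvature tolerance $\varepsilon_H$ within $O(\max\{\varepsilon_F^{-3},\varepsilon_H^{-3}\})$ iterations. For the same algorithms and hypotheses, we obtain the sharp order $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$. We then count the non-critical iterations of the whole run. If the criticality measures are Lipschitz continuous and small stepsizes are enlarged after very successful iterations, the squared first-order measures and the cubed negative curvatures are summable over the successful iterations. These two hypotheses also remove an ordering condition on the measures from the first-order bound $O(\varepsilon^{-2})$. Finally, for objectives with Lipschitz gradient and Hessian, we treat a safeguarded trust-region method whose models are second-order accurate only with a probability above an explicit threshold. Summability then holds in expectation over all iterations, and almost surely every limit point is second-order critical.

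**Keywords** Worst-case complexity · Trust-region methods · Regularization methods · Second-order optimality · Probabilistic models

**Mathematics Subject Classification** 90C30 · 65K05 · 49M37 · 90C60

## 1 Introduction

This work concerns the number of iterations that trust-region and regularization algorithms can spend away from the critical points of a smooth non-convex function. The nonlinear stepsize control (NSC) framework of Toint [1] describes many such algorithms through a radius $\delta_k^\alpha\chi_k^\beta$, where $\delta_k$ is adjusted by a ratio test and $\chi_k$ measures criticality. Grapiglia, Yuan and Yuan [2] proved that an $\varepsilon$-critical iterate appears within $O(\varepsilon^{-(2+\beta)})$ iterations. In [3], they obtained $O(\varepsilon^{-2})$ for steps bounded by a multiple of the radius, under an ordering condition on the criticality measures. They also introduced a second-order framework, with complexity $O(\max\{\varepsilon_F^{-3},\varepsilon_H^{-3}\})$.

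For the classical trust-region method, Cartis, Gould and Toint [4] gave the second-order bound $O(\max\{\varepsilon_F^{-2}\varepsilon_H^{-1},\varepsilon_H^{-3}\})$. Rieussec and Bastin [5,6] recently extended it to a broad class of radius rules. The smaller order $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$ is known for particular variants. Curtis, Lubberts and Robinson [7] reach it with a specially designed radius, and Gratton, Royer and Vicente [8] with decoupled steps; see also [9, Chap. 3]. Cubic regularization attains $O(\max\{\varepsilon_F^{-3/2},\varepsilon_H^{-3}\})$ [10], but it uses more accurate steps than the NSC framework requires.

The bounds in [2–4] control only the first visit to an approximately critical point. They rest on a lower bound for the radius in terms of the smallest criticality value seen so far. This gives little information once the iterates have passed close to a saddle point. Bounds for the whole run are known when the radius is proportional to the current criticality measure; see [7] and [6, Sect. 3.2]. Whether they hold for traditional radius updates is left open in [7, Sect. 3]. For random models, the complexity results in [11,12] also concern the first visit. In that setting, Bandeira, Scheinberg and Vicente [13] proved second-order convergence along a subsequence and left the statement for the full sequence open.

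We make three contributions.

1. Under the unchanged hypotheses of [3, Theorem 4.1], every second-order NSC algorithm has complexity $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$. This is sharp for every $(\alpha,\beta)$.
2. With Lipschitz measures and an expansion condition, the radius always dominates a multiple of the *current* criticality measure. This gives whole-run bounds of both orders for every $(\alpha,\beta)$, and makes the ordering condition of [3] unnecessary. Examples show that the expansion condition cannot be dropped.
3. For a safeguarded trust-region method with $(\alpha,\beta)=(1,0)$, whole-run bounds hold in expectation when the models are accurate only with sufficiently high probability.

Section 2 sets out the framework. Sections 3 and 4 deal with first- and second-order optimality, Sect. 5 treats random models, and Sect. 6 concludes.

## 2 Preliminaries on the NSC Framework

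Consider the problem $\min_{x\in\mathbb R^n}f(x)$ with $f$ smooth. We assume that $f(x_k)\ge f_{\rm low}$ for all $k$, and write $D=f(x_1)-f_{\rm low}$.

The framework uses nonnegative criticality functions $\phi,\psi,\chi$, typically all equal to $\|\nabla f\|$. Their values at $x_k$ are denoted by $\phi_k,\psi_k,\chi_k$. It also uses a symmetric matrix $H_k$, with smallest eigenvalue $\tau_k$. We put $\lambda_k=0$ in the first-order framework and $\lambda_k=\max\{0,-\tau_k\}$ in the second-order one. Given $\alpha\in(0,1]$ and $\beta\in[0,1]$, define

$$
F_k=\min\{\phi_k,\psi_k,\chi_k\},\qquad \ell_k=\max\{F_k,\lambda_k\},\qquad \upsilon_k=\max\{\chi_k,\lambda_k\},
$$

$$
r_k=\delta_k^\alpha,\qquad \Delta_k=r_k\upsilon_k^\beta .
$$

Let $R_k=r_k^{1/(1-\beta)}$ if $\beta<1$, and $R_k=0$ if $\beta=1$. For a model $m_k$ with $m_k(x_k)=f(x_k)$ and a step $s_k$, the predicted decrease and the model error are

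$$
P_k=m_k(x_k)-m_k(x_k+s_k),\qquad e_k=f(x_k+s_k)-m_k(x_k+s_k).
$$

We follow the labels of [3]. Conditions A1–A2 there ensure that the measure vanishes only at stationary points, and are not needed for counting iterations. The measure in [3] also includes a fourth function $\omega$ in the minimum. It is therefore at most $F_k$, and our upper bounds apply to it. All constants below are positive, and $\kappa_s\ge1$.

- **A3** $\chi_k\le\kappa_\chi$.
- **A4\*** $\|s_k\|\le\kappa_s\max\{\Delta_k,R_k\}$.
- **A5** $P_k\ge\kappa_c\psi_k\min\{\phi_k/(1+\|H_k\|),\Delta_k\}$.
- **A6** $e_k\le\kappa_m\|s_k\|^2$.
- **A7** $\|H_k\|\le\kappa_H$.
- **A8** $\phi_k\ge\chi_k$ and $\psi_k\ge\chi_k$.
- **C4** $\|s_k\|\le\kappa_s\Delta_k$.
- **C5** A5 holds and $P_k\ge\kappa_c\lambda_k\Delta_k^2$.
- **C6** A6 holds and $e_k\le\kappa_m\|s_k\|^3$.

**Algorithm 1.** (First-order NSC algorithm [1,3])

**Step 0** Choose $x_1$, $H_1$, $\delta_1>0$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$. Set $k=1$.

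**Step 1** If $\ell_k=0$, stop. Otherwise, select $m_k$ and $s_k$ satisfying A4\*, A5 and A6.

**Step 2** Let $\rho_k=(f(x_k)-f(x_k+s_k))/P_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Choose

$$
\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k],&\rho_k\ge\eta_2.\end{cases}\tag{1}
$$

**Step 3** Form $H_{k+1}$, increase $k$ by one and return to Step 1.

**Algorithm 2.** (Second-order NSC algorithm [3]) Proceed as in Algorithm 1, with $\lambda_k=\max\{0,-\tau_k\}$ and with C4–C6 in Step 1.

*Conditions A3 and A7 are assumed throughout Sects. 2–4. Condition A8 is assumed only where stated.* In particular, conditions C1–C8 of [3] give Algorithm 2 with A8. The classical trust-region method has $(\alpha,\beta)=(1,0)$, and that of Fan and Yuan [14] has $(\alpha,\beta)=(1,1)$.

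Iteration $k$ is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. Let $S$ be the set of successful iterations, and let $S_j=S\cap\{1,\dots,j\}$. The generic constant $C$ and the constants in $O(\cdot)$ depend only on $D$, the algorithmic parameters and the constants in the assumptions. We write $\log_+t=\log\max\{1,t\}$.

*Remark 2.1* Condition A4\* replaces the step condition A4′ of [3]. It holds whenever $\|s_k\|\le\kappa_s\Delta_k$. It also holds for the regularization methods considered in [3]. These add $\sigma_k\|s\|^\nu/\nu$, with $\nu>2$, to a quadratic model, and have $\chi=\|\nabla f\|$, $\delta_k=1/\sigma_k$ and $\alpha=\beta=1/(\nu-1)$. Indeed, $P_k\ge0$ gives $\sigma_k\|s_k\|^\nu/\nu\le\chi_k\|s_k\|+\kappa_H\|s_k\|^2/2$, so that

$$
\|s_k\|\le\max\{(2\nu)^{1/(\nu-1)}\Delta_k,\ (\nu\kappa_H)^{1/(\nu-2)}R_k\}.
$$

When $\beta<1$, we have $R_k=r_kR_k^\beta$. Thus, in Algorithm 1, $\Delta_k<R_k$ forces $\chi_k<R_k$, that is, $\chi_k^{1-\beta}<r_k$. Consequently,

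$$
\|s_k\|>\kappa_s\Delta_k\quad\Longrightarrow\quad \chi_k<\Delta_k<R_k\ \text{ and }\ \|s_k\|\le\kappa_sR_k.\tag{2}
$$

Set

$$
\kappa_\upsilon=\max\{\kappa_\chi,\kappa_H\},\quad \kappa_p=\frac{\kappa_c}{1+\kappa_H},\quad \kappa_e=\kappa_m\kappa_s^3,\quad c_1=\min\Big\{1,\frac{(1-\eta_2)\kappa_p}{\kappa_e}\Big\}.
$$

Both algorithms satisfy $\ell_k\le\upsilon_k\le\kappa_\upsilon$, $1-\rho_k=e_k/P_k$, and

$$
P_k\ge\kappa_p\max\big\{F_k\min\{F_k,\Delta_k\},\ \lambda_k\Delta_k^2\big\}.\tag{3}
$$

We record two standard facts, of the kind used in [3,4].

**Lemma 2.1** *In both algorithms, $\Delta_k\le c_1\ell_k$ implies $\rho_k\ge\eta_2$.*

*Proof* If $\ell_k=F_k$, then $\Delta_k\le F_k\le\chi_k$, so $\|s_k\|\le\kappa_s\Delta_k$ by (2) or C4. Hence $e_k\le\kappa_e\Delta_k^2\le\kappa_ec_1F_k\Delta_k$. If $\ell_k=\lambda_k>0$, then C4 and C6 give $e_k\le\kappa_e\Delta_k^3\le\kappa_ec_1\lambda_k\Delta_k^2$. In either case, (3) yields $e_k\le(1-\eta_2)P_k$. □

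**Lemma 2.2** *In both algorithms, $j\le1+C|S_j|+C\log_+(r_1/r_j)$.*

*Proof* Rule (1) gives $r_j\le r_1\gamma_4^{\alpha|S_{j-1}|}\gamma_2^{\alpha(j-1-|S_{j-1}|)}$. Take logarithms. □

## 3 Complexity Bounds for First-Order Optimality

Our whole-run bounds use two further conditions.

- **B1** The functions $\phi,\psi,\chi$ are Lipschitz continuous with constant $L$. In Algorithm 2, also $\|H_{k+1}-H_k\|\le L\|x_{k+1}-x_k\|$.
- **B2** There are $\gamma_5>1$ and $\kappa_E>0$ such that $\delta_{k+1}\ge\gamma_5\delta_k$ whenever $\rho_k\ge\eta_2$ and $\Delta_k\le\kappa_E\ell_k$.

*Remark 3.1* For $\phi=\psi=\chi=\|\nabla f\|$, condition B1 holds if $\nabla f$ is Lipschitz continuous and, in Algorithm 2, $H_k=\nabla^2f(x_k)$ with $\nabla^2f$ Lipschitz continuous.

Condition B2 holds for the usual choice $\delta_{k+1}=\min\{\gamma_4\delta_k,\delta_{\max}\}$ at very successful iterations. Indeed, $\Delta_k\le\kappa_E\ell_k$ implies $r_k\le\kappa_E\kappa_\upsilon^{1-\beta}$, so the cap is inactive at these iterations when $\kappa_E$ is small. Radius expansion was already used in [15, Theorem 6.6.8] to prove second-order criticality of all limit points, without a rate.

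### 3.1 Worst-Case Complexity Analysis

The following lemma compares the radius with the current measure. We prove it for both algorithms at once.

**Lemma 3.1** *Suppose that B1–B2 hold. Then there is a constant $U\ge1$ such that, in both algorithms,*

$$
\Delta_k\ge\ell_k/U\quad\text{at every iteration.}\tag{4}
$$

*Proof* By B1 and Weyl's inequality, $\ell_k$ and $\upsilon_k$ change by at most $L\|s_k\|$ in one iteration. Put $u_k=\ell_k/\Delta_k$, $K=L\kappa_s$ and $M=1+2K$. We first show that, unless the algorithm stops at $x_{k+1}$,

$$
u_{k+1}\le\frac{r_k}{r_{k+1}}(u_k+M).\tag{5}
$$

*Case I:* $\|s_k\|\le\kappa_s\Delta_k$. Since $0\le\beta\le1$, we have $(\upsilon_k/\upsilon_{k+1})^\beta\le1+K\Delta_k/\upsilon_{k+1}$. Therefore,

$$
\frac{r_{k+1}}{r_k}u_{k+1}=\frac{\ell_{k+1}}{\Delta_k}\Big(\frac{\upsilon_k}{\upsilon_{k+1}}\Big)^\beta\le\frac{\ell_{k+1}}{\Delta_k}+K\frac{\ell_{k+1}}{\upsilon_{k+1}}\le u_k+2K.
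$$

*Case II:* $\|s_k\|>\kappa_s\Delta_k$. This occurs only in Algorithm 1 with $\beta<1$, and (2) gives $\chi_{k+1}\le(1+K)R_k$. Therefore,

$$
\frac{r_{k+1}}{r_k}u_{k+1}\le\frac{\chi_{k+1}^{1-\beta}}{r_k}\le1+K.
$$

This proves (5). Now let $\bar u=1/\min\{c_1,\kappa_E\}$ and

$$
U=\max\Big\{\frac{\kappa_\upsilon^{1-\beta}}{r_1},\ \frac{\bar u+M}{\gamma_1^\alpha},\ \frac{M}{\gamma_5^\alpha-1}\Big\}.
$$

Then $U\ge1$ and $u_1\le U$. Assume that $u_k\le U$. If $u_k<\bar u$, then (1) and (5) give $u_{k+1}\le(\bar u+M)/\gamma_1^\alpha\le U$. If $u_k\ge\bar u$, then Lemma 2.1 and B2 give $r_{k+1}\ge\gamma_5^\alpha r_k$, and so $u_{k+1}\le(U+M)/\gamma_5^\alpha\le U$. □

We can now state the first-order result. It does not assume A8.

**Theorem 3.1** *Suppose that Algorithm 1 satisfies B1–B2. Then*

$$
\sum_{k\in S}F_k^2\le\frac{UD}{\eta_1\kappa_p}.\tag{6}
$$

*Moreover, for every $0<\varepsilon<1$:*

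*(i) the whole run contains $O(\varepsilon^{-2})$ successful iterations with $F_k>\varepsilon$;*

*(ii) an iterate with $F_k\le\varepsilon$ is reached within $O(\varepsilon^{-2})$ iterations;*

*(iii) if $\delta_k\le\delta_{\max}$ for all $k$, the whole run contains $O(\varepsilon^{-2}\log(2/\varepsilon))$ iterations with $F_k>\varepsilon$.*

*Proof* For $k\in S$, (3) and (4) give $f(x_k)-f(x_{k+1})\ge\eta_1\kappa_pF_k^2/U$. Summation proves (6), and (i) follows. By (4),

$$
\ell_k>\varepsilon\quad\Longrightarrow\quad r_k\ge\varepsilon/(U\kappa_\upsilon^\beta).\tag{7}
$$

If $F_k>\varepsilon$ for all $k\le j$, then (i), (7) and Lemma 2.2 give $j=O(\varepsilon^{-2})$. This is (ii).

For (iii), consider a maximal block of consecutive unsuccessful iterations with $F_k>\varepsilon$. In this block the iterate is fixed, while $r_k$ decreases geometrically from a value at most $\delta_{\max}^\alpha$. By (7), the block has length $O(\log(2/\varepsilon))$. It is followed by a successful iteration at the same point, which is counted in (i). □

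*Remark 3.2* Condition A8 can fail for the residual-scaled radii used in least-squares problems [16]. For such radii, updated by (1) and subject to B1–B2, part (ii) replaces the exponent $2+\beta$ of [2] by $2$.

### 3.2 Limits of the Result

The next three examples are one-dimensional. In each, $\phi=\psi=|f'|$, and $s_k$ minimizes $f'(x_k)s+H_ks^2/2$ over $|s|\le\Delta_k$. Conditions A3–A7, with A4\*, and B1 hold with uniform constants, and $D$ is uniformly bounded.

*Example 3.1 (Part (i) needs B2)* Let $(\alpha,\beta)=(1,0)$, $\chi=|f'|$, $f(x)=\cos x$ and $x_1=t$, with $t>0$ small. While $\Delta_k\ge t$, take $H_k=-4/\eta_1$. Then $P_k\ge2\Delta_k^2/\eta_1$, whereas the actual decrease is at most $t\Delta_k+\Delta_k^2/2\le3\Delta_k^2/2$. These steps are rejected.

Once $\Delta_k<t$, take $H_k=0$ and never enlarge the radius. By concavity, all steps within $[0,\pi/2]$ are very successful. At least $1/t-2$ of them have $F_k>1/2$, and this number is unbounded as $t\to0$.

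*Example 3.2 (Without A8, part (ii) needs B2 when $\beta>0$)* For small $\varepsilon$, let $x_1=0$ and

$$
f'(x)=\min\{0,\ \max\{x-1/\varepsilon,0\}-2\varepsilon\},\qquad \chi(x)=\max\{2\varepsilon,1-|x|\}.
$$

With $H_k=-1$, we have $\rho_k<4\varepsilon/\Delta_k$. Thus no step is accepted until $r_k<4\varepsilon/\eta_1$. If $\delta_k$ is never increased, all later steps have length $O(\varepsilon)$, and those starting in $[1,1/\varepsilon]$ have length $O(\varepsilon^{1+\beta})$. Since $F_k=2\varepsilon$ until this interval has been crossed, $\Omega(\varepsilon^{-(2+\beta)})$ iterations are needed.

*Example 3.3 (The logarithm in (iii) is needed)* Let $(\alpha,\beta)=(1,0)$, $\chi=|f'|$ and $\Delta_1=1$. Halve the radius after unsuccessful iterations, and double it, up to $1$, after very successful ones. For $\varepsilon\le\eta_1/12$ and $N=\lceil\varepsilon^{-2}\rceil$, put

$$
z_i=(1+2\varepsilon)i,\qquad Q_i(x)=\tfrac12(x-z_i)^2-7i\varepsilon^2,\qquad 0\le i\le N.
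$$

Let $f=Q_i$ on $[z_i-\frac14,z_i+\frac14]$, and extend $Q_0$ to the left and $Q_N$ to the right. On each gap, let $f$ be a convex combination of the two adjacent parabolas, with weights given by a translate of a fixed smooth cutoff. Then $|f''|$ is bounded independently of $\varepsilon$, $f\ge-14$, and $f\ge-7i\varepsilon^2$ on $(-\infty,z_i]$.

Start from $x_1=-2\varepsilon$. Suppose that the iterate is $z_i-t$, with $i<N$ and $2\varepsilon\le t\le3\varepsilon$, and that the radius is $1$.

1. Take $H_k=0$ while $\Delta_k\ge6\varepsilon/\eta_1$. The actual decrease is less than $12\varepsilon^2$, and $P_k\ge2\varepsilon\Delta_k$. This produces at least $\log_2(\eta_1/(6\varepsilon))$ rejections with $F_k>\varepsilon$, and leaves a radius of at least $3\varepsilon$.
2. Take $H_k=2$. Each step halves $t$ and has $\rho_k=3/2$. Continue until the radius is $1$ and $t\le\varepsilon^2$.
3. Take $H_k=0$. The unit step has $P_k\le\varepsilon^2$ and decreases $f$ by at least $5\varepsilon^2/2$. It is very successful and leads to $z_{i+1}-(2\varepsilon+t)$.

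The cycle repeats $N$ times, which gives $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ iterations with $F_k>\varepsilon$.

## 4 Complexity Bounds for Second-Order Optimality

We now apply Algorithm 2 to find an iterate with

$$
F_k\le\varepsilon_F\quad\text{and}\quad\tau_k\ge-\varepsilon_H,\qquad\text{where }0<\varepsilon_F,\varepsilon_H<1.\tag{8}
$$

### 4.1 Worst-Case Complexity Analysis

Our first result needs neither B1 nor B2. When $\chi_k\ge\lambda_k$, the analysis in [3] uses only the quadratic error bound in C6. The cubic bound also applies at those iterations, and it guarantees success for radii up to the order of $\chi_k^{2/3}$.

**Lemma 4.1** *Suppose that A8 holds, and let $\mu_k=\max\{\chi_k,\chi_k^{2/3},\lambda_k\}$. In Algorithm 2,*

$$
\rho_k<\eta_2\quad\Longrightarrow\quad r_k>c_1\mu_k^{1-\beta}.\tag{9}
$$

*Proof* By A8, $F_k=\chi_k$ and $\ell_k=\upsilon_k\le\mu_k$. Suppose that $r_k\le c_1\mu_k^{1-\beta}$, so that $\Delta_k\le c_1\mu_k$. If $\mu_k=\ell_k$, Lemma 2.1 gives $\rho_k\ge\eta_2$. Otherwise, $\mu_k=\chi_k^{2/3}$ and $\chi_k<1$. Then

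$$
\Delta_k^3\le c_1\chi_k^2\qquad\text{and}\qquad\Delta_k^3\le c_1\chi_k^{4/3}\Delta_k\le c_1\chi_k\Delta_k.
$$

By C4, C6 and (3), it follows that

$$
e_k\le\kappa_e\Delta_k^3\le\kappa_ec_1\chi_k\min\{\chi_k,\Delta_k\}\le(1-\eta_2)P_k.
$$

Again $\rho_k\ge\eta_2$. □

**Theorem 4.1** *Suppose that A8 holds. Then Algorithm 2 ensures (8) within*

$$
O\big(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\}\big)
$$

*iterations. In particular, this bound holds under the hypotheses of [3, Theorem 4.1].*

*Proof* Let $\varepsilon=\min\{\varepsilon_F^{2/3},\varepsilon_H\}$, and suppose that (8) fails for $k=1,\dots,j$. For each such $k$, either $\lambda_k>\varepsilon$ or $\chi_k>\varepsilon^{3/2}$. In both cases $\mu_k>\varepsilon$. The parameter $r_k$ decreases only when $\rho_k<\eta_2$, and always $r_{k+1}\ge\gamma_1^\alpha r_k$. Hence (9) and induction give

$$
r_k\ge\kappa_w\varepsilon^{1-\beta}\quad(k\le j),\qquad \kappa_w=\min\{r_1,\gamma_1^\alpha c_1\}\le1.\tag{10}
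$$

If $\lambda_k>\varepsilon$, then $\Delta_k\ge\kappa_w\varepsilon$, and (3) yields $P_k\ge\kappa_p\kappa_w^2\varepsilon^3$. If $\chi_k>\varepsilon^{3/2}$, then

$$
\Delta_k\ge\kappa_w\varepsilon^{1+\beta/2}\ge\kappa_w\varepsilon^{3/2},
$$

and (3) yields $P_k\ge\kappa_p\kappa_w\varepsilon^3$. Summing over the successful iterations, we obtain

$$
|S_j|\le\frac{D}{\eta_1\kappa_p\kappa_w^2}\,\varepsilon^{-3}.
$$

Lemma 2.2 and (10) now give $j=O(\varepsilon^{-3})$. Since $\varepsilon^{-3}=\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\}$, the result follows. □

Under B1–B2, the two tolerances can be treated separately along the whole run.

**Theorem 4.2** *Suppose that Algorithm 2 satisfies B1–B2. Then, with or without A8,*

$$
\sum_{k\in S}\big(F_k^2+\lambda_k^3\big)\le\frac{2U^2D}{\eta_1\kappa_p}.\tag{11}
$$

*Thus the whole run contains $O(\varepsilon_F^{-2})$ successful iterations with $F_k>\varepsilon_F$, and $O(\varepsilon_H^{-3})$ successful iterations with $\tau_k<-\varepsilon_H$. The bound of Theorem 4.1 also holds. If $\delta_k\le\delta_{\max}$ for all $k$, including the unsuccessful iterations multiplies the two counts by $O(\log(2/\varepsilon_F))$ and $O(\log(2/\varepsilon_H))$, respectively.*

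*Proof* For $k\in S$, (3) and (4) give

$$
f(x_k)-f(x_{k+1})\ge\eta_1\kappa_pU^{-2}\max\{F_k^2,\lambda_k^3\}.
$$

This proves (11) and the two counts. Implication (7) remains valid. Using it with $\varepsilon=\min\{\varepsilon_F,\varepsilon_H\}$ in Lemma 2.2 gives the bound of Theorem 4.1. By B1, an unsuccessful iteration changes neither $F_k$ nor $\lambda_k$. The block argument of Theorem 3.1(iii) therefore applies to each count. □

The logarithm in Example 3.3 arises because the radius grows while it is already large relative to the measure. The following condition prevents this, and is compatible with (1) and B2.

- **B3** There is $\bar\kappa_E\ge\kappa_E$ such that $\delta_{k+1}\le\delta_k$ whenever $\Delta_k>\bar\kappa_E\ell_k$.

**Theorem 4.3** *Suppose that A8 and B1–B3 hold. Then, in both algorithms,*

$$
\sum_{k}\big(F_k^2+\lambda_k^3\big)\le C,
$$

*where the sum runs over all iterations.*

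*Proof* Put $G_k=F_k^2+\lambda_k^3$. By (6) or (11), it suffices to bound $\sum_{k\notin S}G_k$. Recall that A8 gives $F_k=\chi_k$ and $\ell_k=\upsilon_k$.

*Case I:* $\beta=1$. Here $\Delta_k/\ell_k=r_k$. By (4) and B3,

$$
1/U\le r_k\le\max\{r_1,\gamma_4^\alpha\bar\kappa_E\}.
$$

Each block of unsuccessful iterations thus has uniformly bounded length. It is followed by a successful iteration with the same $G_k$, which proves the claim.

*Case II:* $\beta<1$. Let $q=2$ for Algorithm 1 and $q=3$ for Algorithm 2. If $k\notin S$, then $G_k\le CR_k^q$. For Algorithm 1, this follows from Lemma 2.1, which gives $r_k>c_1\chi_k^{1-\beta}$. For Algorithm 2, it follows from (9) and $G_k\le2\mu_k^3$. Since $R_{k+1}\le\gamma_2^{\alpha/(1-\beta)}R_k$, we obtain

$$
G_k\le C(R_k^q-R_{k+1}^q)\qquad(k\notin S).
$$

If $k\in S$ and $R_{k+1}>R_k$, then B3 gives $r_k\le\bar\kappa_E\upsilon_k^{1-\beta}$. By (1) and A3, it follows that $R_{k+1}^q\le C\upsilon_k^q\le CG_k$. Telescoping gives, for every $j$,

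$$
\sum_{k\le j,\ k\notin S}(R_k^q-R_{k+1}^q)\le R_1^q+\sum_{k\in S_j}(R_{k+1}^q-R_k^q)\le R_1^q+C\sum_{k\in S}G_k\le C.\qquad\square
$$

**Table 1** Bounds for the general NSC framework, for steps with $\|s_k\|\le\kappa_s\Delta_k$

| Quantity counted | Bound in [2,3] | Bound here | Added conditions |
|---|---|---|---|
| Iterations until (8), with A8 | $O(\max\{\varepsilon_F^{-3},\varepsilon_H^{-3}\})$ | $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$ | None |
| Iterations until $F_k\le\varepsilon$, without A8 | $O(\varepsilon^{-(2+\beta)})$ | $O(\varepsilon^{-2})$ | B1–B2 |
| All successful iterations violating (8) | None | $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$ | B1–B2 |
| All iterations violating (8), with A8 | None | $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$ | B1–B3 |

*Remark 4.1* The traditional update discussed in [7] uses a quadratic model, takes $\eta_1=\eta_2$, and sets $\Delta_{k+1}=\max\{\gamma\|s_k\|,\Delta_k\}$ after a success. Suppose that $\gamma>1$ and that $s_k$ is at least as good as the Cauchy step. With $\chi_k=\|\nabla f(x_k)\|$,

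$$
\chi_k\Delta_k-\tfrac12\kappa_H\Delta_k^2\le P_k\le\chi_k\|s_k\|+\tfrac12\kappa_H\Delta_k^2.
$$

Thus $\Delta_k\le\kappa_E\chi_k$ implies $\|s_k\|\ge(1-\kappa_H\kappa_E)\Delta_k$, and B2 holds in Algorithm 1 for small $\kappa_E$. It also holds in Algorithm 2 with exact subproblem solutions, because these have $\|s_k\|=\Delta_k$ when $\tau_k<0$. In these cases, and under B1, Theorems 3.1 and 4.2 answer the question in [7] for successful iterations. With a capped radius, they answer it for all iterations up to a logarithm.

### 4.2 Sharpness

Sharpness results for the classical radius are given in [4,9]. The following example covers every $(\alpha,\beta)$ and every update allowed by (1).

*Example 4.1* Let $\phi=\psi=\chi=\|\nabla f\|$, use the second-order Taylor model, and take the better of the Cauchy step and the eigenvector step. Conditions C4–C6 then hold for objectives with Lipschitz gradient and Hessian; see [15, Theorems 6.3.1 and 6.6.1]. Let $\varepsilon_F,\varepsilon_H\le1/4$.

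(a) We use the classical zigzag of steepest descent. Put $\theta=\varepsilon_F^2$, $h=2/r_1$ and $f(y,z)=\frac h2(y^2+\theta z^2)$. Start where $\nabla f=(2\varepsilon_F,2\varepsilon_F)$, so that $D\le4/h$ and $\chi_1\le1$. The model is exact, so $r_k\ge r_1$.

When the two gradient components have equal modulus and $\chi_k\le1$, the exact line-search step has length

$$
\frac{2\chi_k}{h(1+\theta)}\le r_1\chi_k\le\Delta_k.
$$

It is therefore the Cauchy step, and it multiplies both moduli by $(1-\theta)/(1+\theta)$. Hence $\chi_{k+1}\ge2\sqrt2\,\varepsilon_F(1-2k\theta)>\varepsilon_F$ for all $k\le\varepsilon_F^{-2}/4$.

(b) Put $h=2\varepsilon_H$, $n=\lceil h^{-3}\rceil$, $f(x)=h^3\sum_{i=1}^n\cos(x^{(i)}/h)$ and $x_1=0$. Then $D\le4$ and $\|\nabla f\|\le1$, and both $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz. The Hessian is diagonal, so the eigenvectors may be chosen as coordinate vectors.

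A Cauchy step leaves the zero coordinates unchanged, and an eigenvector step changes one coordinate. Thus $x_k$ has a zero coordinate for every $k\le n$, and $\tau_k=-h<-\varepsilon_H$.

Neither exponent in Theorems 4.1–4.3 can therefore be lowered.

## 5 Complexity Bounds for Random Models

We now allow the model to be inaccurate at any iteration with a fixed probability. In this section,

$$
\chi_k=\|\nabla f(x_k)\|,\qquad\lambda_k=\max\{0,-\lambda_{\min}(\nabla^2f(x_k))\}.
$$

These values are unknown to the algorithm, so we take $(\alpha,\beta)=(1,0)$. Function values are exact. The model is $m_k(x_k+s)=f(x_k)+g_k^Ts+\frac12s^TH_ks$, with $g_k$ and $H_k$ random. We write $\hat\chi_k=\|g_k\|$ and $\hat\lambda_k=\max\{0,-\lambda_{\min}(H_k)\}$.

**Algorithm 3.** (Trust-region algorithm with random models)

**Step 0** Choose $x_1$, $0<\Delta_1\le\Delta_{\max}$, $0<a<1<b$, $\eta_1\in(0,1)$ and $\eta_3,\kappa_p>0$. Fix one of the safeguards

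$$
\text{(a)}\ \ P_k\ge\eta_3\Delta_k^3,\qquad\qquad\text{(b)}\ \ \max\{\hat\chi_k,\hat\lambda_k\}\ge\eta_3\Delta_k,
$$

and set $k=1$.

**Step 1** Draw $m_k$, and compute $s_k$ with $\|s_k\|\le\Delta_k$ and

$$
P_k\ge\kappa_p\max\big\{\hat\chi_k\min\{\hat\chi_k,\Delta_k\},\ \hat\lambda_k\Delta_k^2\big\}.\tag{12}
$$

**Step 2** If the safeguard holds and $\rho_k\ge\eta_1$, call the iteration successful, and set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{b\Delta_k,\Delta_{\max}\}$. Otherwise, set $x_{k+1}=x_k$ and $\Delta_{k+1}=a\Delta_k$.

**Step 3** Increase $k$ by one and return to Step 1.

Safeguard (b) is the type of test used in [11,13]. If $\|H_k\|\le\kappa_H$, the better of the Cauchy and eigenvector steps satisfies (12) with $\kappa_p=1/(2+2\kappa_H)$. Let $\mathcal F_k$ denote the history before $m_k$ is drawn. We make two assumptions.

- **H1** $f\ge f_{\rm low}$ on $\mathbb R^n$, and $\nabla f$ and $\nabla^2f$ are Lipschitz continuous with constant $L$.
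- **H2** For some $\kappa_a>0$, the events
$$
\mathcal A_k=\{\|g_k-\nabla f(x_k)\|\le\kappa_a\Delta_k^2,\ \ \|H_k-\nabla^2f(x_k)\|\le\kappa_a\Delta_k\}
$$
satisfy $\mathbb P(\mathcal A_k\mid\mathcal F_k)\ge p$, where $d:=p\log b+(1-p)\log a>0$.

When $ab=1$, the condition $d>0$ means $p>1/2$.

### 5.1 Complexity Analysis

A string of inaccurate models can make the radius arbitrarily small, so (4) is no longer true. As in [12,13], we use the upward drift of $\log\Delta_k$. The additional ingredient is a potential that weights the logarithmic shortfall of the radius by the current measure.

**Lemma 5.1** *Let $\ell_k\ge0$, $\Delta_k>0$ and $f_k$ be $\mathcal F_k$-measurable, with deterministic initial values and $f_1\ge f_2\ge\dots\ge f_{\rm low}$. Let $\mathcal A_k\in\mathcal F_{k+1}$ satisfy $\mathbb P(\mathcal A_k\mid\mathcal F_k)\ge p$, with $d>0$. Suppose that, for some $K,\kappa>0$ and $q,\bar u\ge1$:*

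*(i) $\ell_{k+1}\le\ell_k+K\Delta_k$ and $\Delta_{k+1}\ge a\Delta_k$;*

*(ii) on $\mathcal A_k\cap\{\ell_k\ge\bar u\Delta_k\}$, we have $\Delta_{k+1}\ge b\Delta_k$ and $f_k-f_{k+1}\ge\kappa\Delta_k^q$.*

*Then*

$$
\sum_{k\ge1}\mathbb E\big[\ell_k^q\,\mathbf 1\{\ell_k\ge\bar u\Delta_k\}\big]\le C(f_1-f_{\rm low})+\frac2d\,\ell_1^q\log_+\frac{\ell_1}{\Delta_1}.
$$

*Proof* Put $u_k=\ell_k/\Delta_k$. Choose $W\ge(\bar u+K)/a$ so large that

$$
\frac Ku\le\frac d4\qquad\text{and}\qquad\Big[\Big(1+\frac Ku\Big)^q-1\Big]\log u\le\frac d4\qquad\text{for all }u\ge W.\tag{13}
$$

Define

$$
C_1=(1+K)^q\log\frac{b+K}a,\qquad C_2=\frac{(C_1+d/2)(bW)^q}{p\kappa},
$$

$$
V_k=\ell_k^q\log_+(u_k/W),\qquad\Phi_k=V_k+C_2(f_k-f_{\rm low})\ge0.
$$

We claim that

$$
\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-\tfrac d2\,\ell_k^q\,\mathbf 1\{u_k\ge\bar u\}.\tag{14}
$$

*Case I:* $u_k<\bar u$. By (i), $u_{k+1}\le(u_k+K)/a\le W$. Hence $V_{k+1}=0$, and (14) holds.

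*Case II:* $\bar u\le u_k<bW$. By (i), $\ell_{k+1}\le(1+K)\ell_k$ and $u_{k+1}/W\le(b+K)/a$. Thus $V_{k+1}\le C_1\ell_k^q$. By (ii),

$$
\mathbb E[f_k-f_{k+1}\mid\mathcal F_k]\ge p\kappa(bW)^{-q}\ell_k^q.
$$

The choice of $C_2$ gives (14).

*Case III:* $u_k\ge bW$. Let $\theta_k=b$ on $\mathcal A_k$, and $\theta_k=a$ otherwise. Then $\mathbb E[\log\theta_k\mid\mathcal F_k]\ge d$. By (i) and (ii),

$$
\ell_{k+1}\le\ell_k(1+K/u_k),\qquad u_{k+1}\le u_k(1+K/u_k)/\theta_k.
$$

It follows that

$$
\log_+(u_{k+1}/W)\le\log(u_k/W)-\log\theta_k+K/u_k,
$$

because the right-hand side is nonnegative. Using (13), we obtain

$$
\mathbb E[V_{k+1}\mid\mathcal F_k]\le\ell_k^q\Big(1+\frac K{u_k}\Big)^q\Big[\log\frac{u_k}W-\frac{3d}4\Big]\le V_k+\frac d4\ell_k^q-\frac{3d}4\ell_k^q.
$$

Since $f_{k+1}\le f_k$, this gives (14).

To finish, take expectations in (14) and sum over $k$. □

**Theorem 5.1** *Suppose that H1–H2 hold. With either safeguard, Algorithm 3 satisfies*

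$$
\sum_{k\ge1}\mathbb E\big[\chi_k^3+\lambda_k^3\big]\le C.\tag{15}
$$

*In particular, $\chi_k\to0$ and $\lambda_k\to0$ almost surely. With safeguard (a), moreover,*

$$
\sum_{k\ge1}\mathbb E\big[\chi_k^2+\lambda_k^3\big]\le C,\tag{16}
$$

*and the expected total number of iterations with $\chi_k>\varepsilon_F$ or $\lambda_k>\varepsilon_H$ is $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$.*

*Proof* Write $f_k=f(x_k)$ and $\bar\Delta=\max\{1,\Delta_{\max}\}$. By (12), safeguard (b) implies $P_k\ge\kappa_p\eta_3\min\{1,\eta_3\}\Delta_k^3/\bar\Delta$. With either safeguard, there is thus $c_0>0$ such that $f_k-f_{k+1}\ge c_0\Delta_k^3$ at successful iterations. Hence

$$
\Delta_{k+1}^3\le a^3\Delta_k^3+b^3(f_k-f_{k+1})/c_0
$$

for every $k$. Summation shows that, in every realization,

$$
\sum_k\Delta_k^3\le\frac{\Delta_1^3+b^3D/c_0}{1-a^3}.\tag{17}
$$

By H1 and monotonicity, $\chi_k,\lambda_k\le\kappa_1:=\max\{\sqrt{2LD},L\}$. On $\mathcal A_k$, we have

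$$
e_k\le\kappa_2\Delta_k^3,\qquad\hat\chi_k\ge\chi_k-\kappa_a\Delta_k^2,\qquad\hat\lambda_k\ge\lambda_k-\kappa_a\Delta_k,
$$

where $\kappa_2=\frac32\kappa_a+\frac L6$. Put $\kappa_0=\max\{\eta_3,\kappa_2/(1-\eta_1)\}$. Then, on $\mathcal A_k$,

$$
P_k\ge\kappa_0\Delta_k^3\quad\Longrightarrow\quad\text{safeguard (a) holds and }\rho_k\ge\eta_1.\tag{18}
$$

Set

$$
\bar u=\max\{2,\ 2\eta_3,\ 2\kappa_a\bar\Delta,\ 2\kappa_0\bar\Delta/\kappa_p,\ b\kappa_1/\Delta_{\max}\},
$$

and suppose that $\mathcal A_k$ occurs. If $\chi_k\ge\bar u\Delta_k$, then $\hat\chi_k\ge\bar u\Delta_k/2$, and (12) gives $P_k\ge\kappa_0\bar\Delta\Delta_k^2$. If $\lambda_k\ge\bar u\Delta_k$, then $\hat\lambda_k\ge\bar u\Delta_k/2$, and (12) gives $P_k\ge\kappa_0\Delta_k^3$. In both cases, safeguard (b) holds, (18) applies, and $b\Delta_k\le\Delta_{\max}$. The iteration is therefore successful, with $\Delta_{k+1}=b\Delta_k$.

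We may thus apply Lemma 5.1, with $K=L$ and $\kappa=\eta_1\kappa_0$, to $(\ell_k,q)=(\chi_k,2)$ and to $(\ell_k,q)=(\lambda_k,3)$. It gives

$$
\sum_k\mathbb E\big[\chi_k^2\,\mathbf 1\{\chi_k\ge\bar u\Delta_k\}+\lambda_k^3\,\mathbf 1\{\lambda_k\ge\bar u\Delta_k\}\big]\le C.\tag{19}
$$

When either measure is below $\bar u\Delta_k$, its cube is at most $\bar u^3\Delta_k^3$. Since also $\chi_k^3\le\kappa_1\chi_k^2$, bounds (17) and (19) prove (15). The series $\sum_k(\chi_k^3+\lambda_k^3)$ is then almost surely finite, so its terms tend to zero.

For (16), it remains to sum $\chi_k^2$ over the iterations with $\chi_k<\bar u\Delta_k$. Let

$$
T=\max\{4\kappa_a^2\bar\Delta,\ 2\bar u\kappa_0/\kappa_p\}.
$$

The iterations with $\chi_k^2\le T\Delta_k^3$ are covered by (17). Consider the $\mathcal F_k$-measurable event

$$
\mathcal M_k=\{\chi_k<\bar u\Delta_k,\ \ \chi_k^2>T\Delta_k^3\}.
$$

On $\mathcal M_k\cap\mathcal A_k$, we have $\chi_k\ge2\kappa_a\Delta_k^2$. Hence $\hat\chi_k\ge\chi_k/2$ and $\min\{\hat\chi_k,\Delta_k\}\ge\chi_k/\bar u$. Therefore,

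$$
P_k\ge\frac{\kappa_p}{2\bar u}\chi_k^2\ge\kappa_0\Delta_k^3.
$$

By (18), the iteration is successful under safeguard (a). Consequently,

$$
\mathbb E[f_k-f_{k+1}\mid\mathcal F_k]\ge\frac{p\eta_1\kappa_p}{2\bar u}\,\chi_k^2\,\mathbf 1_{\mathcal M_k}.
$$

Taking expectations and summing proves (16). Finally, each iteration with $\chi_k>\varepsilon_F$ or $\lambda_k>\varepsilon_H$ contributes at least $\min\{\varepsilon_F^2,\varepsilon_H^3\}$ to the series, which gives the count. □

*Remark 5.1* With random models, the algorithm cannot observe which iterate first meets the tolerances. Bound (16) avoids this difficulty. With safeguard (a), an index $J$ drawn independently and uniformly from $\{1,\dots,N\}$ satisfies $\mathbb E[\chi_J^2+\lambda_J^3]\le C/N$.

For Algorithm 3 with $d>0$, Theorem 5.1 also gives the full-sequence second-order convergence asked about in [13]. The borderline case $d=0$, which the subsequence result of [13] includes, is not covered here.

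## 6 Conclusions

Under its original hypotheses, the second-order NSC framework has sharp worst-case complexity $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$ for all stepsize powers. With Lipschitz measures and expansion of small radii, the exponents $2$ and $3$ also govern all successful iterations of the run, and the ordering condition A8 is no longer needed. With a capped stepsize parameter, unsuccessful iterations add at most a logarithmic factor. This factor does occur in the first-order case, and it disappears under A8 and B3. For the classical radius with safeguard (a), the same exponents hold in expectation for random models satisfying H1–H2.

## References

1. Toint, Ph.L.: Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization. Optim. Methods Softw. **28**, 82–95 (2013)
2. Grapiglia, G.N., Yuan, J., Yuan, Y.: On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. Math. Program. **152**, 491–520 (2015)
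3. Grapiglia, G.N., Yuan, J., Yuan, Y.: Nonlinear stepsize control algorithms: complexity bounds for first- and second-order optimality. J. Optim. Theory Appl. (2016). doi:10.1007/s10957-016-1007-x
4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Complexity bounds for second-order optimality in unconstrained optimization. J. Complex. **28**, 93–108 (2012)
5. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
6. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137 (2026)
7. Curtis, F.E., Lubberts, Z., Robinson, D.P.: Concise complexity analyses for trust region methods. Optim. Lett. **12**, 1713–1724 (2018)
8. Gratton, S., Royer, C.W., Vicente, L.N.: A decoupled first/second-order steps technique for nonconvex nonlinear unconstrained optimization with improved complexity bounds. Math. Program. **179**, 195–222 (2020)
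9. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Evaluation Complexity of Algorithms for Nonconvex Optimization. SIAM, Philadelphia (2022)
10. Nesterov, Yu., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
11. Gratton, S., Royer, C.W., Vicente, L.N., Zhang, Z.: Complexity and global rates of trust-region methods based on probabilistic models. IMA J. Numer. Anal. **38**, 1579–1597 (2018)
12. Blanchet, J., Cartis, C., Menickelly, M., Scheinberg, K.: Convergence rate analysis of a stochastic trust-region method via supermartingales. INFORMS J. Optim. **1**, 92–119 (2019)
13. Bandeira, A.S., Scheinberg, K., Vicente, L.N.: Convergence of trust-region methods based on probabilistic models. SIAM J. Optim. **24**, 1238–1264 (2014)
14. Fan, J., Yuan, Y.: A new trust region algorithm with trust region radius converging to zero. In: Li, D. (ed.) Proceedings of the 5th International Conference on Optimization: Techniques and Applications, pp. 786–794. Hong Kong (2001)
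15. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
16. Zhang, J., Wang, Y.: A new trust region method for nonlinear equations. Math. Methods Oper. Res. **58**, 283–298 (2003)
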